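# A SHORT PROOF OF A CORRECTED FORM OF LO'S THEOREM ON ESTIMATING A UNIMODAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

Lo (1986) stated that the convex–concave envelope of the sample distribution function, formed at an estimated mode, has Kolmogorov error at most that of the sample distribution function plus $o_p(n^{-1/2})$, and is asymptotically minimax over certain unimodal families. We give a short proof that needs no rate of convergence for the mode. It uses an explicit mode estimator and requires upper and lower bounds on the density near the mode, which relax as $n\to\infty$. The loss is a nondecreasing, polynomially bounded function of the normalized Kolmogorov distance. We also show that the statement as printed is false for every unimodal estimator, and that none of these restrictions on the density and the loss can simply be dropped.

*AMS subject classifications.* 62G05, 62G20.
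*Key words and phrases.* Unimodal distribution function, asymptotically minimax, excess mass.

## 1. Introduction.

The sample distribution function (d.f.) $F_n$ is asymptotically minimax (a.m.) among continuous d.f.'s, by a theorem of Dvoretzky, Kiefer and Wolfowitz (1956). Kiefer and Wolfowitz (1976) obtained the same conclusion among concave d.f.'s, and carried it over to the least concave majorant of $F_n$ by the lemma of Marshall (1970). Millar (1979) gave a general criterion for $F_n$ to be a.m. Lo (1986) treated unimodal d.f.'s, where the new obstacle is the unknown mode. Bickel and Fan (1996) and Birgé (1997) later showed that an unknown mode costs little in estimating a unimodal density. We know of no later proof of Lo's main result, his Theorem 2.2.

Lo's argument starts from Venter's (1967) rate theorem for the mode. It bounds the oscillation of the density by a dyadic product, passes to a second unimodal density, and applies the results of Marshall and Millar. Here the mode is estimated by the midpoint of an interval that maximizes a penalized empirical density. The definition of this interval yields one inequality, (3.2) below, and two applications of it give the error bound. Venter's theorem and the dyadic product are not needed, and a multinomial submodel takes the place of Millar's theory.

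The printed theorem has to be corrected, as Proposition 2.2 shows. We prove it on subfamilies that exhaust each of Lo's families as $n\to\infty$, for losses of polynomial growth in the Kolmogorov distance.

Several ingredients are borrowed. Lemma 1 combines Marshall's argument with Lo's idea of comparing $F$ to a function whose mode is the estimated one. Lemma 2 is a standard relative deviation bound. Excess mass comes from Hartigan (1987) and Müller and Sawitzki (1991). The quotient that we maximize is the slope of a taut string at a peak; see Hartigan and Hartigan (1985) and Davies and Kovac (2004). The multinomial reduction goes back to Dvoretzky, Kiefer and Wolfowitz. The results are stated in Section 2 and proved in Section 3.

## 2. Main results.

Let $\mathscr E$ be the family of d.f.'s having a real-valued density $f$ that is nondecreasing up to some point $\theta$ and nonincreasing from $\theta$ on. Put
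$$\alpha_1(\delta)=\inf_{|x-\theta|\le\delta}f(x),\qquad \alpha_2(\delta)=\sup_{|x-\theta|\ge2\delta}f(x).$$
Fix $\delta_0,k>0$ and $0<\rho\le M$. Lo's family $\mathscr E^*=\mathscr E^*(\delta_0,M,k)$ consists of the $F\in\mathscr E$ for which the following ratio is defined and satisfies
$$1+\rho\delta^k\le\alpha_1(\delta)/\alpha_2(\delta)\le1+M\delta^k,\qquad 0<\delta\le\delta_0.\tag{2.1}$$

For $n\ge3$ set
$$s_n=(n^{-1}\log^2n)^{1/(2k+1)},\qquad \eta_n=s_n^{k+1}.$$
Let $B_n\to\infty$ be any sequence with $B_n^2\eta_n=o(n^{-1/2})$, such as $\log n$ or $n^c$ with $0<c<1/(8k+4)$. Define
$$\mathscr E_n^*=\{F\in\mathscr E^*:\ 1/B_n\le f(x)\le B_n\text{ for }|x-\theta|\le\delta_0\}.$$
Every member of $\mathscr E^*$ belongs to $\mathscr E_n^*$ for all large $n$.

Write $P$ for the law of one observation, $P_n$ for the empirical measure, $|J|$ for the length of an interval $J$, and $\|\cdot\|$ for the supremum norm. Among the closed intervals joining two distinct observations, let $I_n$ be the first that maximizes
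$$\frac{P_n(J)-\eta_n}{|J|},\tag{2.2}$$
and let $\hat\theta_n$ be its midpoint. Since $1/n<\eta_n<1$, the interval $I_n$ maximizes (2.2) among all bounded intervals of positive length.

Let $T_aF_n$ equal the greatest convex minorant of $F_n|_{(-\infty,a]}$ for $x<a$, and the least concave majorant of $F_n|_{[a,\infty)}$ for $x\ge a$. The estimator is
$$\hat F_n=T_{\hat\theta_n}F_n.$$
With probability one $\hat\theta_n$ is not an observation. The two piecewise linear envelopes then meet at $\hat\theta_n$, so $\hat F_n\in\mathscr E$. Lo makes a further change of at most $1/n$ to obtain a unique mode, which affects no asymptotic statement.

The loss of an estimate $\phi$ is $\ell(\sqrt n\|\phi-F\|)$, where
$$\ell\ge0\text{ is nondecreasing, not identically zero, and bounded by a polynomial.}\tag{2.3}$$
An estimator is a.m. over a sequence of families if its maximum risk, divided by the minimax risk over all randomized procedures, tends to 1. Let $W^0$ denote the Brownian bridge.

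**THEOREM 2.1.** (i) *Uniformly in $F\in\mathscr E_n^*$,*
$$\sqrt n\,\|\hat F_n-F\|\le\sqrt n\,\|F_n-F\|+o_p(1).\tag{2.4}$$
(ii) *Under (2.3), $\hat F_n$ is a.m. over $\mathscr E_n^*$, and $F_n$ is a.m. over each of $\mathscr E_n^*$, $\mathscr E^*$ and $\mathscr E$. In each case the minimax risk tends to $R=E\ell(\|W^0\|)$.*

**REMARK 1.** Part (ii) holds for each $(\delta_0,M,k)$ separately, so Lo's notion of being a.m. relative to a collection of families is not needed. For the losses (2.3), it also gives his Theorem 2.1 and answers the questions about $F_n$ in his Remarks 1 and 3.

**REMARK 2.** Lo's construction calls for a mode estimator whose error is $o(\delta_n)$ almost surely, where
$$\delta_n=n^{-1/\max(2,\,2k+1)}(\log n)^{1/k}.$$
Ours has this property (Remark 3), although the proof does not use it.

Other mode estimators are covered under the bound on which Lo's proof rests, namely $f(\theta)-\alpha_1(\delta)\le C\delta^k$, his (3.5). Apply Lemma 1 below with $I=[\theta-\delta_n,\theta+\delta_n]$. Then $\mu\ge\alpha_1(\delta_n)\ge\alpha_2(\delta_n)$, so $\Delta\le4C\delta_n^{k+1}=o(n^{-1/2})$. Thus (2.4) holds for *any* mode estimator, uniformly on any subfamily of $\mathscr E^*$ where this bound holds and the estimator falls in $I$ with probability tending uniformly to one.

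That bound does not follow from (2.1), however. Let $f(x)$ be proportional to $e^x$ for $x\le0$ and, with the same constant, to $e^{-x/2}/(1+\rho x^2/4)$ for $x\ge0$. For small $\delta$ the ratio in (2.1) is $f(-\delta)/f(2\delta)=1+\rho\delta^2$, while $f(0)-\alpha_1(\delta)$ has order $\delta$.

The printed theorem has $\mathscr E^*$ in place of $\mathscr E_n^*$ and admits general subconvex losses. The next result shows why it must be amended. It is not used in proving Theorem 2.1, and we do not claim that our restrictions are the weakest possible.

**PROPOSITION 2.2.** *Let $\phi_n$ be any estimators with values in $\mathscr E$.*

(a) *There is an absolute constant $c>0$ such that*
$$\liminf_n\ \sup_{F\in\mathscr E^*}\Pr\nolimits_F(\sqrt n\|\phi_n-F\|>c)>\Pr(\|W^0\|>c).$$
*Hence, over all of $\mathscr E^*$, $\phi_n$ neither satisfies (2.4) uniformly nor is a.m. for $\ell(t)=1\{t>c\}$.*

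(b) *For $\ell(t)=\exp(1.999t^2)$, the maximum risk of $\phi_n$ over $\mathscr E_n^*$ tends to infinity, while that of $F_n$ tends to $E\ell(\|W^0\|)<\infty$.*

(c) *For the loss $n(\phi(0)-F(0))^2$, and for the von Mises loss $n\int(\phi-F)^2dF$, the envelope formed at a consistent mode estimator is not a.m. over $\mathscr E_n^*$.*

## 3. Proofs.

We use three classical facts.

- *Donsker's theorem.* The uniform empirical process converges weakly to $W^0$. In particular $D_n=\sqrt n\|F_n-F\|$, whose law is the same for all continuous $F$, converges in law to $\|W^0\|$, which has a continuous d.f.
- *The Dvoretzky–Kiefer–Wolfowitz inequality.* $\Pr(D_n>t)\le C_0e^{-2t^2}$ for an absolute constant $C_0$.
- *The local asymptotic minimax theorem for the multinomial model* (van der Vaart, 1998, Theorem 8.11). Let $V$ be a neighborhood of $(1/m,\dots,1/m)$ in the simplex of cell probabilities $p$. For nondecreasing $\ell\ge0$ and any randomized estimators $Y_{nj}$ based on $n$ trials,
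$$\liminf_n\sup_{p\in V}E_p\,\ell\Big(\sqrt n\max_{j<m}|Y_{nj}-(p_1+\dots+p_j)|\Big)\ge E\ell\Big(\max_{j<m}|W^0(j/m)|\Big).\tag{3.1}$$

**LEMMA 1.** *Let $F\in\mathscr E$ and let $I$ be a compact interval of positive length. Put $\mu=P(I)/|I|$ and $\Delta=\int(f-\mu)^+$. For every $a\in I$,*
$$\|T_aF_n-F\|\le\|F_n-F\|+2\Delta.$$

**PROOF.** Let $h=\mu$ on $I$ and $h=\min(f,\mu)$ elsewhere, and put $H(x)=\int_{-\infty}^xh$. Since $f$ is unimodal and $f\ge\mu$ somewhere in $I$, the function $H$ is convex to the left of $a$ and concave to the right. Also
$$\int(f-h)^+=\Delta,\qquad\int(h-f)^+=\int_I(\mu-f)^+=\int_I(f-\mu)^+\le\Delta,$$
so $\|H-F\|\le\Delta$. With $d=\|F_n-H\|$, the definition of the envelopes gives $H-d\le T_aF_n\le F_n$ for $x<a$, and $F_n\le T_aF_n\le H+d$ for $x\ge a$. Hence $\|T_aF_n-H\|\le d\le\|F_n-F\|+\Delta$. □

**LEMMA 2.** *Let $F$ be continuous, $0<\gamma\le1$ and $\eta\ge4/n$. With probability at least $1-2n^2e^{4-n\gamma\eta}$,*
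$$|P_n(J)-P(J)|\le\gamma P(J)+\eta\quad\text{for all intervals }J.$$

**PROOF.** For fixed $J$, the inequality $e^{\pm\gamma}-1\mp\gamma\le\gamma^2$ gives $Ee^{\pm n\gamma(P_n(J)-P(J))}\le e^{n\gamma^2P(J)}$. By Markov's inequality, the asserted bound holds for this $J$, with $\eta-4/n$ in place of $\eta$, except with probability $2e^{4-n\gamma\eta}$ at most. Cut the line into $n$ intervals of probability $1/n$ and apply this to the at most $n^2$ unions of consecutive cells. Every interval lies between two such unions (the smaller possibly empty) whose probabilities differ by at most $2/n$. Passing to them costs at most $(1+\gamma)2/n\le4/n$. □

**PROOF OF THEOREM 2.1.** (i) Drop the index $n$ from $s,\eta,B,I$, and put $\gamma=s^k$ and $\delta=Bs$. Since $B^2s^{1/2}\log n=\sqrt nB^2\eta\to0$, we have $\delta\to0$. Take $n$ so large that $\delta\le\delta_0$, $\gamma\le1/8$, $\eta\ge4/n$, $B\ge1$ and $\rho B^k\ge8$. The event $A_n$ of Lemma 2 fails with probability at most $\pi_n=2n^2e^{4-\log^2n}$.

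Work on $A_n$, with $\mu$ and $\Delta$ as in Lemma 1. For every bounded interval $J$ of positive length,
$$\frac{(1-\gamma)P(J)-2\eta}{|J|}\le\frac{P_n(J)-\eta}{|J|}\le\frac{P_n(I)-\eta}{|I|}\le(1+\gamma)\mu.$$
As $(1-\gamma)/(1+\gamma)\ge1-2\gamma$, it follows that
$$P(J)-\mu|J|\le2\gamma P(J)+2\eta.\tag{3.2}$$
This is trivially true when $|J|=0$.

First take $J=[\theta-\delta,\theta+\delta]$. Since $\eta/\delta=\gamma/B\le\gamma\alpha_1(\delta)$, inequalities (3.2) and (2.1) give, respectively,
$$\mu\ge(1-3\gamma)\alpha_1(\delta),\qquad \alpha_2(\delta)\le\frac{\alpha_1(\delta)}{1+8\gamma}\le(1-4\gamma)\alpha_1(\delta).\tag{3.3}$$
The interval $\{f>\mu\}$ therefore lies within $2\delta$ of $\theta$, and has probability at most $4B\delta$.

Now take $J=\{f>\mu\}$ in (3.2). This gives $\Delta\le8\gamma B\delta+2\eta\le10B^2\eta$. By Lemma 1,
$$\sqrt n\|\hat F_n-F\|\le D_n+t_n\quad\text{on }A_n,\qquad t_n=20\sqrt nB^2\eta\to0.$$
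Neither $t_n$ nor $\pi_n$ depends on $F$, so (i) follows.

(ii) For large $n$, the risk of $\hat F_n$ on $\mathscr E_n^*$ is at most $E\ell(D_n+t_n)+\ell(\sqrt n)\pi_n$. The risk of $F_n$ on $\mathscr E$ is $E\ell(D_n)$. Both tend to $R\in(0,\infty)$, because $\ell$ is almost surely continuous at $\|W^0\|$ and the tail bound for $D_n$ gives uniform integrability. It remains to bound the minimax risk over the smallest family, $\mathscr E_n^*$, from below.

The function
$$q(x)=\prod_{j\ge1}(1+\rho|2^{-j}x|^k)^{-1}$$
is positive, even and decreasing in $|x|$, and $q(\delta)/q(2\delta)=1+\rho\delta^k$. Fix $m\ge2$. Let $g_1$ be the density proportional to $q$ on $[-2\delta_0,2\delta_0]$. For $2\le j\le m$ let $g_j$ be uniform on $(y_{j-1},y_j]$, where $y_1=2\delta_0$ and the lengths are chosen so that $g_1(y_1)>g_2(y_2)>\dots>g_m(y_m)$.

Let $F_p$ have density $\sum p_jg_j$. For $p$ in a small neighborhood $V$ of $(1/m,\dots,1/m)$, this density is unimodal and its ratio in (2.1) equals $1+\rho\delta^k$. So $\{F_p:p\in V\}\subset\mathscr E_n^*$ for large $n$. The cell counts are sufficient and multinomial, and $F_p(y_j)=p_1+\dots+p_j$. By (3.1), the lower limit of the minimax risk is at least $E\ell(\max_{j<m}|W^0(j/m)|)$. This tends to $R$ as $m\to\infty$. □

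**REMARK 3.** The rate for $\hat\theta_n$ is a by-product. On $A_n$, (3.3) gives $\mu-f\ge\gamma/B$ outside $(\theta-2\delta,\theta+2\delta)$. Thus $I$ meets this interval. Since $\int_I(\mu-f)^+\le10B^2\eta$, the part of $I$ outside it has length at most $10B^3s$. Hence $|\hat\theta_n-\theta|\le12B_n^3s_n$. The estimator does not depend on $B_n$, so we may take $B_n=\log\log n$. As $\sum\pi_n<\infty$, we get $\hat\theta_n-\theta=o(\delta_n)$ almost surely for every $F\in\mathscr E^*$.

**PROOF OF PROPOSITION 2.2.** (a) and (b). For $1\le i\le4$ let $x_i=0.48+i/100$. Define piecewise linear functions on $[0,1]$, vanishing at 0 and 1, as follows. The function $\tau_i$ has the single knot $x_i$, with value $(-1)^i$ there. The function $\tau_0$ has all four knots, with $\tau_0(x_i)=(-1)^i/300$. For small $\varepsilon>0$ and $0\le i\le4$, let $U_i(x)=x+\varepsilon\tau_i(x)$. This is a d.f. on $[0,1]$; call its density $u_i$.

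No $G\in\mathscr E$ satisfies $\|G-U_i\|<\varepsilon$ for all $1\le i\le4$. Otherwise $G(x_i)-x_i$ would have signs $-,+,-,+$. The average density of $G$ on three successive intervals would then be above, below and above 1, contrary to unimodality.

For $1\le i\le4$,
$$\int(\tau_i'-\tau_0')^2=\frac{1-2/300}{x_i(1-x_i)}+\frac{1/0.49+1200+1/0.48}{300^2}<3.994.$$
By Taylor expansion, for small $\varepsilon$ the variable $\log(u_0/u_i)$ has mean at most $1.997\varepsilon^2$ and variance $O(\varepsilon^2)$ under $U_0$. Put $t=\sqrt n\,\varepsilon$. By Chebyshev's inequality there is an absolute constant $C$ such that, with probability at least $1/2$ under $U_0$, all four sample likelihood ratios of $U_i$ to $U_0$ are at least $e^{-1.997t^2-Ct}$. One of the four events $\|\phi_n-U_i\|\ge\varepsilon$ always occurs. Hence
$$\max_{1\le i\le4}\Pr\nolimits_{U_i}(\|\phi_n-U_i\|\ge\varepsilon)\ge\tfrac18e^{-1.997t^2-Ct}.$$

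This holds for every estimator with values in $\mathscr E$, so it remains true when the $U_i$ are dilated by the factor $\varepsilon^{-3}$. Each of the four dilated densities has two steps. Let $\theta_i$ be the midpoint of the higher step, multiply the density by $\max\{1,q(x-\theta_i)/q(2\delta_0)\}$, and renormalize. The resulting d.f. $G_i$ lies in $\mathscr E^*$. The added mass is $O(\varepsilon^3)$. So the d.f. moves by $O(\varepsilon^3)$, and the new density is at least $e^{-O(\varepsilon^3)}$ times the old one. For all small $\varepsilon$ and all $n$, therefore,
$$\max_{1\le i\le4}\Pr\nolimits_{G_i}\big(\sqrt n\|\phi_n-G_i\|>(1-\varepsilon)t\big)\ge\tfrac18e^{-1.998t^2-Ct}.\tag{3.4}$$

For (a), fix $t>1$ so large that the right side exceeds $C_0e^{-2(t-1)^2}$, which is at least $\Pr(\|W^0\|>t-1)$. Then take $c=t-1$ and $\varepsilon=t/\sqrt n$.

For (b), fix a small $\varepsilon$ with $1.999(1-\varepsilon)^2>1.998$. The $G_i$ are then fixed and lie in $\mathscr E_n^*$ for large $n$, and (3.4) forces the maximum risk to infinity. The assertion about $F_n$ follows from the first two classical facts.

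(c) Fix $0<r<1/2$. Take $F=F_p$ as in the proof of Theorem 2.1, with $m=2$, $p_1=r/2$, and the second cell long enough for unimodality. Translate it to have median 0. Then $F\in\mathscr E_n^*$ for large $n$, and $F$ is linear on $[F^{-1}(r),F^{-1}(1)]$, which lies strictly to the right of the mode.

Let $\tilde F_n$ be the envelope formed at a consistent mode estimator. With probability tending to one, $\sqrt n(\tilde F_n-F)$ is a concave majorant of $\sqrt n(F_n-F)$ on this interval. Let $S_r$ be the least concave majorant of $W^0$ on $[r,1]$. By Donsker's theorem and Fatou's lemma, the two maximum risks of $\tilde F_n$ have lower limits at least
$$E[S_r^+(1/2)^2]\qquad\text{and}\qquad\int_r^1E[S_r^+(u)^2]\,du.$$
The corresponding risks of $F_n$ are at most $1/4$ and $1/6$. Since $S_r\uparrow S_0\ge0$ as $r\downarrow0$, it suffices to show that $E[S_0(u)^2]>u(1-u)$ for $0<u<1$.

Chords ending at 1 and at 0 show that $S_0(u)$ is at least each of the nonnegative variables
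$$(1-u)\sup_{v\le u}\frac{W^0(v)}{1-v},\qquad u\sup_{v\ge u}\frac{W^0(v)}{v}.$$
The process $W^0(v)/(1-v)$ is Brownian motion at time $v/(1-v)$. By the reflection principle the first variable has second moment $u(1-u)$, and by symmetry so does the second. Given $W^0(u)$ they are independent and nondegenerate, so they are not almost surely equal. Their maximum therefore has a strictly larger second moment. □
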